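# Inference for almost stochastic dominance under the exact integrability condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-dimensional stochastic dominance (2DSD) index of Baíllo, Cárcamo and Mora-Corral determines the minimum violation ratio (MVR) between two distributions. Its limit theory has so far required a tail condition under which the underlying empirical process converges in $L^1$. We construct a corrected estimator that has a root-$n$ limit distribution and an almost surely consistent bootstrap under a strictly weaker condition, for dominance of any degree and any contact set. The new condition is exact: under any tail bound that violates it, no estimator of the index or of the MVR is root-$n$ consistent at every pair of distributions. We also find the order of the minimax risk for every tail bound and sample size.

## 1 Introduction and motivation

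We first recall the quantities to be estimated and explain where the available theory stops.

#### Almost stochastic dominance and the 2DSD index

Many stochastic orders compare variables $X_1$ and $X_2$ through a pointwise inequality $s_1\ge s_2$ between *target functions*. Almost stochastic dominance (Leshno and Levy, 2002) allows the inequality to fail on a small fraction of the area between the curves. Let $\theta=s_1-s_2$ and let $\|\cdot\|$ be the $L^1$ norm. Baíllo, Cárcamo and Mora-Corral (2024), hereafter BCM, introduced the 2DSD index $\mathcal I$ and expressed the MVR $\epsilon_0$ in terms of it:
$$\mathcal I=(\mu,d)=\Big(\int\theta,\ \|\theta\|\Big),\qquad \epsilon_0=\frac12\Big(1-\frac\mu d\Big).\tag{1}$$

#### The topic of this paper

BCM obtain the limit distribution of the plug-in estimator of $\mathcal I$ (their Theorem 1 and Proposition 3) and justify two bootstrap schemes (their Theorems 2 and 3). For the usual order ($m=1$) and the stop-loss order ($m=2$), they assume that both variables satisfy
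$$\Lambda(X)=\int_1^\infty x^m\sqrt{P(|X|>x)}\,\frac{dx}x<\infty.\tag{2}$$
This condition characterizes the $L^1$ convergence of the underlying processes; see del Barrio, Giné and Matrán (1999) and Cárcamo (2017). It therefore marks the limit of the functional delta method in $L^1$. Song and Sun (2025) also study almost dominance by the delta method.

For $m=1$, del Barrio et al. (2025, Theorems 2.1 and 2.2) need only a finite variance when the empirical distance is centered at its expectation. To center it at $d$, as inference requires, they again assume (2). For the Lorenz order, which we do not treat, Beare and Kaji (2026) show that finite variance characterizes the $L^1$ convergence of the process.

We ask which tails permit root-$n$ inference on (1) by any method. The answer lies strictly between (2) and a finite moment of order $2m$. It is
$$\Lambda_\Phi(X)=\int_1^\infty\Phi\Big(x^m\sqrt{P(|X|>x)}\Big)\frac{dx}x<\infty,\qquad \Phi(a)=\frac a{\sqrt{\log(e+1/a)}},\quad\Phi(0)=0.\tag{3}$$

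#### Our contributions

1. Under (3), an explicit correction of the plug-in estimator has a root-$n$ limit distribution (Theorem 1). If the contact set is negligible, the limit is the normal law found by BCM under (2).
2. This limit can be bootstrapped almost surely, whatever the contact set (Theorem 2). Consistent tests follow.
3. If a tail bound violates (3), every estimator fails to be root-$n$ consistent at some fixed pair obeying the bound. The plug-in estimator already fails when (2) is violated (Theorem 3).
4. We determine the minimax risk of estimating $d$ for every tail bound, including heavy tails, up to constants depending only on $m$ (Theorem 4).

Two ideas are taken from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), who work in Gaussian models: unbiased estimation of a smooth approximation to $|\cdot|$, and lower bounds by moment matching. Jiao, Han and Weissman (2018) use them for discrete distributions. We control fluctuations with the Efron–Stein inequality, as del Barrio and Loubes (2019) do for transport costs. Lower bounds at a fixed distribution are in the spirit of Antos and Kontoyiannis (2001). The ingredient specific to our problem is a frequency cutoff that varies with the local variance, so that infinitely many biases become summable while the total variance stays finite.

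#### Organization of this paper

Section 2 fixes the orders and the assumptions, and Section 3 defines the estimator. Section 4 contains the main results, which Section 5 applies to testing. The proofs are in the Appendix.

## 2 Target functions and integrability conditions

Fix an integer $m\ge1$. For variables with a finite $m$th moment, put
$$f_t(x)=\frac{(t-x)^{m-1}}{(m-1)!}\big(1_{\{x\le t\}}-1_{\{0\le t\}}\big),\qquad s_j(t)=Ef_t(X_j),\quad t\in\mathbb R.$$
We will often use
$$|f_t(x)|\le|x|^{m-1}1_{\{|x|\ge|t|\}},\qquad\int|f_t(x)|\,dt=\frac{|x|^m}{m!}.\tag{4}$$

**Example 1** (Usual order). For $m=1$, $\theta=F_1-F_2$ is the difference of the distribution functions, and $d$ is the Wasserstein distance.

**Example 2** (Stop-loss order). For $m=2$ and nonnegative variables, $s_j(t)=E(X_j-t)_+$ on $[0,\infty)$ and $s_j=0$ elsewhere.

**Example 3** (Second and higher degrees). If the first $m-1$ moments agree, $\theta$ is the $(m-1)$-fold integral of $F_1-F_2$ from $-\infty$, and $d$ is the Zolotarev distance of order $m$.

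We observe the first $n_j$ terms of an i.i.d. sequence $(X_{j,i})_{i\ge1}$ of copies of $X_j$. The two sequences are independent. Write
$$n=\min(n_1,n_2),\qquad r=\sqrt{n_1n_2/(n_1+n_2)},\qquad w_j=r^2/n_j,$$
so that $n/2\le r^2\le n$ and $w_1+w_2=1$.

**Assumption 1** (Sampling). $n\to\infty$ and $n_1/(n_1+n_2)\to\lambda\in[0,1]$.

**Assumption 2** (Integrability). $\Lambda_\Phi(X_j)<\infty$ for $j=1,2$.

**Remark 1.** Condition (2) implies (3), and (3) implies $E|X|^{2m}<\infty$ by Lemma 2 below. Neither implication can be reversed. Tails of order
$$x^{-2m}(\log x)^{-2}(\log\log x)^{-\delta}$$
always have a finite moment of order $2m$. They satisfy (2) if and only if $\delta>2$, and (3) if and only if $\delta>1$. The gain over (2) is thus an iterated logarithm, and Theorem 3 shows that no further gain is possible.

## 3 A corrected estimator of the 2DSD index

Let $\hat s_j(t)$ be the sample mean of the $f_t(X_{j,i})$, and set $\hat\theta=\hat s_1-\hat s_2$. The plug-in estimator of $\mathcal I$ is $(\hat\mu,\hat d)=(\int\hat\theta,\|\hat\theta\|)$. We estimate the variance of $r\hat\theta(t)$ by
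$$\hat\sigma^2(t)=\sum_{j=1}^2\frac{w_j}{n_j}\sum_{i=1}^{n_j}\big(f_t(X_{j,i})-\hat s_j(t)\big)^2.$$

The correction starts from the identity
$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega.\tag{5}$$
Adding centered normal noise of variance $a^2$ to $y$ multiplies the mean of the cosine by $e^{-\omega^2a^2/2}$. To undo this at low frequencies, define
$$G(y,a)=\frac2\pi\int_0^{1/(2\Phi(a))}\frac{e^{\omega^2a^2/2}-1}{\omega^2}\cos(\omega y)\,d\omega\quad(a>0),\qquad G(y,0)=0.$$
With $\langle t\rangle=\max(1,|t|)$, put
$$N(\vartheta,\varsigma)=\|\vartheta\|-\frac1r\int G\big(r\langle t\rangle\vartheta(t),\langle t\rangle\varsigma(t)\big)\frac{dt}{\langle t\rangle}.$$
The corrected estimators are
$$\tilde d=N(\hat\theta,\hat\sigma),\qquad\tilde{\mathcal I}=(\hat\mu,\tilde d),\qquad\tilde\epsilon_0=\tfrac12(1-\hat\mu/\tilde d).$$
Ratios with denominator zero are defined arbitrarily. The correction is finite because $\hat\sigma$ is bounded and has compact support. It uses no knowledge of the tails or of the contact set.

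## 4 Estimation and asymptotic properties

### 4.1 Asymptotic distribution of the index and the MVR

Let $\mathbb S$ be a measurable centered Gaussian process with covariance
$$(1-\lambda)\operatorname{Cov}\big(f_s(X_1),f_t(X_1)\big)+\lambda\operatorname{Cov}\big(f_s(X_2),f_t(X_2)\big),$$
and let $\sigma^2(t)=\operatorname{Var}\mathbb S(t)$. Its paths are locally integrable but need not be integrable. We call the contact set *negligible* if $\{\theta=0,\sigma>0\}$ has Lebesgue measure zero.

**Theorem 1.** *Under Assumptions 1 and 2, $r(\tilde{\mathcal I}-\mathcal I)\rightsquigarrow\big(\int\mathbb S,\,W\big)$, where*
$$W=\int_{\{\theta\ne0\}}\mathbb S\operatorname{sgn}\theta+\int_{\{\theta=0\}}\Big(|\mathbb S(t)|-\frac{G(\langle t\rangle\mathbb S(t),\langle t\rangle\sigma(t))}{\langle t\rangle}\Big)dt.$$
*Each integral exists as the limit in mean of its restriction to $[-T,T]$. If the contact set is negligible, the limit is the centered normal vector $\big(\int\mathbb S,\int\mathbb S\operatorname{sgn}\theta\big)$.*

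The limit in BCM is this expression without $G$. Under Assumption 2 that version can be infinite.

For $d>0$, the delta method in $\mathbb R^2$ gives
$$r(\tilde\epsilon_0-\epsilon_0)\rightsquigarrow V=\frac1{2d}\Big((1-2\epsilon_0)W-\int\mathbb S\Big).\tag{6}$$

The tail condition is needed only where the target functions are close. To state this, write for $t\ge1$
$$A_X(t)^2=t^2E\big[|X|^{2m-2}1_{\{|X|\ge t\}}\big],\qquad A^2=A_{X_1}^2+A_{X_2}^2.$$

**Proposition 1.** *Let $X_1,X_2\ge0$ have finite moments of order $2m$. Theorem 1 remains true if Assumption 2 is replaced by the requirement that, for some $\kappa\ge1$,*
$$\int_{\mathcal C_\kappa}\Phi(A(t))\frac{dt}t<\infty,\qquad\mathcal C_\kappa=\{t>1:t^{m+1}|\theta(t)|\le A(t)^\kappa\}.$$

For instance, when $m=1$, finite variances suffice if $|F_1-F_2|\ge c\,(2-F_1-F_2)$ near infinity for some $c>0$. In that case take $\kappa=3$.

### 4.2 Bootstrap consistency

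Draw $n_j$ observations with replacement from sample $j$, independently for $j=1,2$, and mark the resulting statistics with a star. For a threshold $c_n\ge0$, define
$$\bar\theta=\hat\theta\,1_{\{|\hat\theta|>c_n\}},\qquad W^*=r\big(N(\bar\theta+\hat\theta^*-\hat\theta,\hat\sigma^*)-\|\bar\theta\|\big).$$
For $c_n=0$ this is the ordinary bootstrap statistic $r(\tilde d^*-\hat d)$. A positive threshold estimates the contact set, following Linton, Song and Whang (2010), Fang and Santos (2019) and BCM.

**Theorem 2.** *Let Assumptions 1 and 2 hold, together with one of the following.*

- *Case 1: the contact set is negligible and $c_n=0$.*
- *Case 2: the contact set is arbitrary, $c_n\to0$ and $c_n\sqrt{n/\log\log n}\to\infty$.*

*Then, almost surely, the conditional law of $\big(r(\hat\mu^*-\hat\mu),W^*\big)$ converges weakly to the law of $\big(\int\mathbb S,W\big)$.*

### 4.3 Optimality of the integrability condition

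Given $X$ with $E|X|^m<\infty$, let $\mathcal P(X)$ be the class of pairs such that $P(|X_j|>x)\le P(|X|>x)$ for all $x>0$ and $j=1,2$.

**Theorem 3.** *Fix sample sizes satisfying Assumption 1.*

*(a) Suppose $\Lambda_\Phi(X)=\infty$. For every sequence of estimators $\check d$ there is a fixed pair in $\mathcal P(X)$ such that*
$$\limsup P\big(r|\check d-d|>x\big)\ge\tfrac14\quad\text{for all }x>0.\tag{7}$$
*The pair can be taken nonnegative, with finite moments of order $2m$, a negligible contact set and $0<\epsilon_0<1/2$. The same statement holds for estimators of $\epsilon_0$.*

*(b) If $\Lambda(X)=\infty$, these conclusions hold for the plug-in estimators.*

Theorems 1 and 3 give the following characterization.

**Corollary 1.** *There is an estimator of $\mathcal I$ with error $O_P(1/r)$ at every pair in $\mathcal P(X)$ if and only if $\Lambda_\Phi(X)<\infty$. The same holds for $\epsilon_0$, among pairs with $d>0$.*

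The next result gives the best attainable accuracy on both sides of the threshold. For $m=1$, Bobkov and Ledoux (2019) give two-sided bounds for the different quantity $E\|\hat F-F\|$.

**Theorem 4.** *Let $n\ge2$, $Q=\inf\{x\ge0:P(|X|>x)\le1/n\}$ and $v=\big(E(|X|\wedge Q)^{2m}\big)^{1/(2m)}$. Up to factors depending only on $m$,*
$$\inf_{\check d}\sup_{\mathcal P(X)}E|\check d-d|\ \asymp\ E(|X|^m-Q^m)_++\frac{v^m}{\sqrt n}\Big(1+\Lambda_\Phi\Big(\frac{|X|\wedge Q}v\Big)\Big).$$
*The second term is zero if $v=0$.*

The upper bound is attained by $\tilde d$ after clipping the data at $\pm Q$ and rescaling by $v$.

## 5 Testing almost stochastic dominance

Fix a tolerance $\epsilon$ and a level $\alpha$. Let $v_\alpha^*$ be the conditional $\alpha$-quantile of
$$V^*=\big((1-2\tilde\epsilon_0)W^*-r(\hat\mu^*-\hat\mu)\big)/(2\tilde d).$$
For a constant $\eta\ge0$, we test the three hypotheses considered by BCM as follows.

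- Reject $\epsilon_0\ge\epsilon$ if $r(\tilde\epsilon_0-\epsilon)<v_\alpha^*-\eta$.
- Reject $\epsilon_0\le\epsilon$ if $r(\tilde\epsilon_0-\epsilon)>v_{1-\alpha}^*+\eta$.
- Reject $\epsilon_0=\epsilon$ if either rule rejects at level $\alpha/2$.

**Corollary 2.** *Assume the conditions of Theorem 2 and $d>0$. Each test has power tending to one under its alternative. For every $\eta>0$, its pointwise asymptotic level is at most $\alpha$. If $V$ has no atoms, one may take $\eta=0$, and the rejection probability at $\epsilon_0=\epsilon$ then tends to $\alpha$.*

In Case 1, $V$ is normal, so it has no atoms unless it is degenerate.

Conversely, if $\Lambda_\Phi(X)=\infty$, no confidence interval for $\epsilon_0$ has asymptotic coverage above $3/4$ and length $O_P(1/r)$ at every pair in $\mathcal P(X)$ with $d>0$. Its midpoint would contradict Theorem 3.

## Appendix: Proofs

### A.1 Auxiliary results

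We use the following known facts.

- **(F1)** (Efron–Stein.) Let $F$ be a square-integrable function of independent variables, and let $F^{(i)}$ result from replacing the $i$th by an independent copy. Then $\operatorname{Var}F\le\frac12\sum_iE(F-F^{(i)})^2$.
- **(F2)** (von Bahr and Esseen, 1965.) For independent centered $\xi_i$ and $1\le p\le2$, $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$.
- **(F3)** (Maximal ergodic inequality.) For i.i.d. $\xi_i\ge0$, $P(\sup_kk^{-1}\sum_{i\le k}\xi_i>x)\le E\xi_1/x$.
- **(F4)** Square-integrable i.i.d. elements of a separable Hilbert space satisfy the central limit theorem. Their bootstrap satisfies it almost surely, with the same limit (Giné and Zinn, 1990, Remark 2.5).
- **(F5)** There is $c_0>0$ such that, for every integer $L\ge1$, two laws $\pi_0,\pi_1$ on $[-1,1]$ have equal moments up to order $L$ and satisfy $\int|x|\,d(\pi_1-\pi_0)\ge c_0/L$ (Cai and Low, 2011, Lemma 1, with Bernstein's theorem).

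The function $\Phi$ is increasing. Moreover,
$$\Phi(xa)\le x\Phi(a)\quad(0\le x\le1),\qquad\Phi(xa)\le x^{3/2}\Phi(a)\quad(x\ge1),\tag{8}$$
because $\log(e+1/a)\le(1+\log x)\log(e+1/(xa))$ for $x\ge1$. On bounded intervals, $a^{3/2}\le C\Phi(a)$.

Let $h(a)=a+a^{3/4}$. This function is concave and increasing, so $a^{-1}h(a)\min(a,x)\le h(x)$. Define
$$D(y;z,a)=|y+z|-|y|-G(y+z,a),\qquad D(\pm\infty;z,a)=\pm z.$$

**Lemma 1.** *For $a>0$ and an absolute constant $C$,*
$$|G(y,a)|\le Ch(a)\min(1,a/|y|),\qquad|\partial_yG|+|\partial_aG|\le Ch(a)/a.$$
*Consequently, $D$ is continuous in $y\in[-\infty,\infty]$, $D(y;0,0)=0$, and*
$$|D(y;z,a)-D(y;z',a')|\le Ch(|z-z'|)+Ch(|a-a'|).\tag{9}$$

*Proof.* Put
$$u=\tfrac12\sqrt{\log(e+1/a)}\ge\tfrac12,\qquad\Omega=\frac ua=\frac1{2\Phi(a)},\qquad H=e^{u^2/2}=(e+1/a)^{1/8}.$$
Then $u^2H\le Ch(a)/a$. On $(0,\Omega]$, the function $(e^{\omega^2a^2/2}-1)/\omega^2$ is increasing and at most $a^2H/2$. Hence $|G|\le auH$ and $|\partial_yG|\le u^2H$. The second mean value theorem gives $|G|\le a^2H/|y|$.

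Since $|u'|\le1/(4a)$, we have $|\Omega'|\le2u/a^2$. Therefore
$$|\partial_aG|\le aH\Omega+|\Omega'|a^2H/2\le2uH.$$

Integrating $h(a)/a=1+a^{-1/4}$ bounds an increment of $G$ in $a$ by $Ch(|a-a'|)$. An increment in the first argument is at most $Ca^{-1}h(a)\min(a,|z-z'|)\le Ch(|z-z'|)$. This gives (9). ∎

**Lemma 2.** *Let $\gamma_k(X)=2^{mk}\sqrt{P(2^k\le|X|<2^{k+1})}$. With constants depending only on $m$,*
$$\Lambda_\Phi(X)\le\int_1^\infty\Phi(A_X(t))\frac{dt}t\le C\sum_{k\ge0}\Phi(\gamma_k(X))\le C'(1+\Lambda_\Phi(X)).$$
*The same holds with the identity in place of $\Phi$ and $\Lambda$ in place of $\Lambda_\Phi$. In particular, (3) implies $E|X|^{2m}<\infty$.*

*Proof.* The first inequality follows from $t^m\sqrt{P(|X|>t)}\le A_X(t)$. For $2^k\le t<2^{k+1}$,
$$A_X(t)^2\le4^m\sum_{l\ge k}4^{k-l}\gamma_l^2\le2\cdot4^m\sup_{l\ge k}2^{k-l}\gamma_l^2.$$
By (8), $\Phi(A_X(t))\le C\sum_{l\ge k}2^{(k-l)/2}\Phi(\gamma_l)$. Summing over $k$ gives the second inequality.

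For the third, use (8), $\gamma_0\le1$, and $\gamma_k\le2^mx^m\sqrt{P(|X|>x)}$ for $2^{k-1}\le x<2^k$. The identity also satisfies (8), so the same argument applies to it. Finally, $\sum\Phi(\gamma_k)<\infty$ implies $\sum\gamma_k^2<\infty$, which is the moment condition. ∎

### A.2 The main estimate

Put $d\nu=dt/\langle t\rangle$, $R=r^{1/m}$ and
$$\mathbb S_n=r(\hat\theta-\theta),\qquad Z_n=\langle t\rangle\mathbb S_n,\qquad a_n^2=\operatorname{Var}Z_n,\qquad\hat a=\langle t\rangle\hat\sigma.$$
For every $\vartheta\in L^1$,
$$r\big(N(\vartheta+\hat\theta-\theta,\hat\sigma)-\|\vartheta\|\big)=\int D(r\langle t\rangle\vartheta;Z_n,\hat a)\,d\nu.\tag{10}$$
Define also
$$M(t)=\sum_jE\big[|X_j|^{2m}1_{\{|X_j|\ge t\}}\big],\qquad\Gamma(B)=\int_B\Phi(A(|t|))\,d\nu.$$
By (4), $a_n(t)^2\le A(|t|)^2\le M(|t|)$ for $|t|\ge1$.

**Lemma 3.** *Suppose $M(0)\le M_0$. For all sample sizes, all $T\ge1$, every Borel set $B\subset\{|t|>T\}$ and every nonrandom measurable real function $y$,*
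$$E\Big|\int_BD(y;Z_n,\hat a)\,d\nu\Big|\le C\big(\Gamma(B)+\Gamma(B)^{1/2}+M(T)^{1/4}\big).$$
*Also, $E|\hat a(t)-a_n(t)|\le C(\langle t\rangle/R)^{1/q}$ for all $t$, where $q=2+1/m$. The constants depend only on $m$ and $M_0$.*

*Proof.* **Step 1: replacing $\hat a$ by $a_n$.** Let
$$U_j=\langle t\rangle(f_t(X_j)-s_j(t)),\qquad b(t)^q=R^{-1}\sum_jE|U_j|^q.$$
Since $(m-1)q\le2m$ and $mq-2m=1$, (4) gives $b(t)^q\le C|t|M(|t|)/R$ for $|t|>1$, and $b(t)^q\le C/R$ otherwise.

With bars denoting sample means,
$$\hat a^2-a_n^2=\sum_jw_j\big(\overline{U_j^2}-EU_j^2-\bar U_j^2\big).$$
Apply (F2) with $p=q/2$, and use $E\bar U_j^2=EU_j^2/n_j$ and $n_j^{1-q/2}\le1/R$. This gives $E|\hat a^2-a_n^2|\le Cb^2$. As $|\hat a-a_n|^2\le|\hat a^2-a_n^2|$, we get $E|\hat a-a_n|\le Cb$, which proves the second assertion.

Since $q\le3$,
$$\int_{T<|t|\le R}h(b)\,d\nu\le C\int_{T<|t|\le R}\big(M(T)|t|/R\big)^{1/4}d\nu\le CM(T)^{1/4}.\tag{11}$$
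By (9) and Jensen's inequality, replacing $\hat a$ by $a_n$ on $B\cap[-R,R]$ costs at most $CM(T)^{1/4}$ in mean.

**Step 2: the range $|t|>\max(R,T)$.** We have $\hat a(t)\le r|t|\sum_jn_j^{-1}\sum_i|f_t(X_{j,i})|$. By (4),
$$E|Z_n|+E\hat a\le3r|t|^{-m}M(T)\le3RM(T)/|t|.$$
Then (9) gives $E|D(y;Z_n,\hat a)|\le C(RM(T)/|t|)^{1/4}$. The integral of this bound over the range is at most $CM(T)^{1/4}$.

It remains to bound $F=\int_{B'}D(y;Z_n,a_n)\,d\nu$, where $B'=B\cap[-R,R]\cap\{a_n>0\}$. Points with $a_n=0$ contribute nothing.

**Step 3: the mean of $F$.** Fix $t\in B'$, write $a=a_n(t)$, and take $u,\Omega,H$ as in Lemma 1. Let $\varphi$ be the characteristic function of $Z_n(t)$. This variable is a sum of independent centered terms whose absolute $q$th moments add up to
$$\sum_jr^qn_j^{1-q}E|U_j|^q\le b^q.$$
Replace the terms one at a time by normal variables of equal variance, using $|e^{ix}-1-ix+x^2/2|\le|x|^q$. Together with the elementary second-order bound, this gives
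$$|\varphi(\omega)-e^{-\omega^2a^2/2}|\le\min(\omega^2a^2,C\omega^qb^q),\qquad\omega>0.$$

By (5) and the definition of $G$,
$$\frac\pi2ED(y;Z_n,a)=\operatorname{Re}\int_0^\Omega e^{i\omega y}\frac{1-e^{\omega^2a^2/2}\varphi(\omega)}{\omega^2}\,d\omega+\operatorname{Re}\int_\Omega^\infty e^{i\omega y}\frac{1-\varphi(\omega)}{\omega^2}\,d\omega.$$
The second integral has modulus at most $2/\Omega=4\Phi(a)$. The first has modulus at most
$$CH\min(a^2\Omega,b^q\Omega^{q-1})\le Cu^2H\min(a,b)\le Ch(b).$$
Integrating and using (11), we obtain $|EF|\le C(\Gamma(B)+M(T)^{1/4})$.

**Step 4: the variance of $F$.** Let $X_j'$ be an independent copy of $X_j$, and put
$$V_j(t)=|t|\,|f_t(X_j)-f_t(X_j')|,\qquad K(s,t)=\tfrac12\sum_jw_jE\,V_j(s)V_j(t).$$
On $B'$ we have $a_n\le\sqrt{M_0}$. By Lemma 1, $D$ is therefore Lipschitz in $z$ with constant $Ca_n^{-1/4}$. Hence (F1) gives
$$\operatorname{Var}F\le C\int_{B'}\int_{B'}\frac{K(s,t)}{(a_n(s)a_n(t))^{1/4}}\,d\nu(s)\,d\nu(t).$$

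Since $K(t,t)=a_n(t)^2$, the Cauchy–Schwarz inequality gives $K(s,t)\le a_n(s)a_n(t)$. So the integrand is at most $K(s,t)^{3/4}$.

With $\xi_j=\max(|X_j|,|X_j'|)$, (4) gives $V_j(s)V_j(t)\le4|st|\xi_j^{2m-2}1_{\{\xi_j\ge|t|\}}$. Thus $K(s,t)\le4|s/t|A(|t|)^2$. By symmetry it suffices to integrate over $|s|\le|t|$, which yields
$$\operatorname{Var}F\le C\int_{B'}A(|t|)^{3/2}\,d\nu\le C\,\Gamma(B).\qquad∎$$

### A.3 Limit theorems

**Proof of Theorem 1.** Take $\vartheta=\theta$ in (10), and put $y_n=r\langle t\rangle\theta$. Then $y_n\to y_\infty$, where $y_\infty$ equals $+\infty$, $0$ or $-\infty$ according to the sign of $\theta$. Write $Z=\langle t\rangle\mathbb S$ and $a=\langle t\rangle\sigma$.

*Bounded sets.* Let $B$ be a bounded Borel set. By (F4) in $L^2(B)$, $Z_n\rightsquigarrow Z$ in $L^1(B)$. Since $a_n\to a$ boundedly on $B$, Lemma 3 gives $\hat a\to a$ in $L^1(B)$ in probability.

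By (9) and Jensen's inequality, the maps $(z,a')\mapsto\int_BD(y_n;z,a')\,d\nu$ are equicontinuous for the $L^1(B)$ norms. By dominated convergence, they converge at $(Z,a)$ almost surely. The extended continuous mapping theorem gives
$$\Big(\int_B\mathbb S_n,\int_BD(y_n;Z_n,\hat a)\,d\nu\Big)\rightsquigarrow\Big(\int_B\mathbb S,\int_BD(y_\infty;Z,a)\,d\nu\Big).\tag{12}$$
This argument needs $y_n\to y_\infty$ only a.e. on $\{\sigma>0\}$, because $Z=a=0$ a.e. elsewhere.

*Tails.* For $B\subset\{|t|>T\}$, (4) gives $E(\int_B\mathbb S_n)^2\le M(T)$. By Lemma 2 and (8), $\Gamma(\{|t|>1\})<\infty$. Lemma 3 now gives
$$\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{B\subset\{|t|>T\}}E\Big(\Big|\int_B\mathbb S_n\Big|+\Big|\int_BD(y_n;Z_n,\hat a)\,d\nu\Big|\Big)=0.\tag{13}$$
By (12), (13) and Fatou's lemma, the truncated limiting integrals are Cauchy in mean. The convergence follows from (12), (13) and Billingsley (1999, Theorem 3.2). For a negligible contact set, the limiting vector is a limit in mean of centered normal vectors, and hence is centered normal. ∎

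**Proof of Proposition 1.** Only (13) needs a new argument. All integrands vanish for $t<0$, and Lemma 3 handles $B\cap\mathcal C_\kappa$. By Steps 1 and 2 of that lemma, it remains to treat $D(y_n;Z_n,a_n)$ for $t\in(T,R]\setminus\mathcal C_\kappa$. There $|y_n|\ge A^\kappa R/t$.

Separate the events $|Z_n|\le|y_n|/2$ and $|Z_n|>|y_n|/2$. Lemma 1 and Markov's inequality give
$$E|D(y_n;Z_n,a_n)-Z_n\operatorname{sgn}\theta|\le Ch(a_n)\min\Big(1,\frac{a_n}{|y_n|}\Big)\le CA^{3/4}\Big(\frac t{RA^\kappa}\Big)^{1/(2\kappa)}.$$
The right side equals $CA^{1/4}(t/R)^{1/(2\kappa)}$, whose $\nu$-integral over $(T,R]$ is at most $C\kappa M(T)^{1/8}$. The integral of $\mathbb S_n\operatorname{sgn}\theta$ over any subset of $(T,\infty)$ is centered and has variance at most $M(T)$, by (4). This proves (13). ∎

**Proof of Theorem 2.** We repeat the proof of Theorem 1 conditionally on the data. The empirical laws act as populations, and $\vartheta=\bar\theta$ in (10). Denote their versions of $M,A_{X_j},\Gamma$ by $\hat M,\hat A_j,\hat\Gamma$.

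*Tails.* Almost surely, $\hat M(T)\to M(T)$ for all integers $T\ge0$. So Lemma 3 eventually applies with $M_0=M(0)+1$.

Let $\bar A_j(t)=\sup_{n_j}\hat A_j(t)$. By (F3), $P(\bar A_j(t)>xA_{X_j}(t))\le x^{-2}$. Since the exponent $3/2$ in (8) is less than $2$,
$$E\Phi(\bar A_j(t))\le C\Phi(A_{X_j}(t)).$$
By Lemma 2, $\int_1^\infty\Phi(\bar A_j(t))\,dt/t<\infty$ almost surely. Hence $\sup_{n_1,n_2}\hat\Gamma(\{|t|>T\})\to0$ almost surely as $T\to\infty$. The conditional version of (13) follows.

*Bounded sets.* By (F4), $r(\hat\theta^*-\hat\theta)$ converges conditionally to $\mathbb S$ in $L^1(B)$, almost surely. Lemma 3 gives $\hat a^*-\hat a\to0$ in $L^1(B)$ in conditional mean. By the strong law, (4) and Fubini's theorem, almost surely $\hat a\to a$ a.e. and boundedly on $B$.

It remains to check that $y_n=r\langle t\rangle\bar\theta\to y_\infty$ a.e. on $\{\sigma>0\}$, almost surely. By Fubini's theorem we may fix $t$. If $\theta(t)\ne0$, this follows from the strong law, which settles Case 1. If $\theta(t)=0$, the law of the iterated logarithm gives $\hat\theta(t)=O(\sqrt{\log\log n/n})$. In Case 2, therefore, $\bar\theta(t)=0$ eventually. This proves the conditional version of (12). ∎

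**Proof of Corollary 2.** By Theorems 1 and 2, the conditional law of $V^*$ converges weakly in probability to that of $V$. Its quantiles are thus bounded in probability. Together with (6), this settles all cases with $\epsilon_0\ne\epsilon$.

Suppose $\epsilon_0=\epsilon$, and let $x_\alpha=\inf\{x:P(V\le x)>\alpha\}$. For $\eta>0$, we have $v_\alpha^*\le x_\alpha+\eta/2$ with probability tending to one. The upper limit of the first rejection probability is then at most $P(V\le x_\alpha-\eta/2)\le\alpha$. The second test is symmetric, and the third follows by addition.

If $V$ has no atoms, the sampling and bootstrap distribution functions both converge uniformly to that of $V$, the latter in probability. This gives the limit $\alpha$ for $\eta=0$. ∎

### A.4 Lower bounds

In this section constants depend only on $m$.

**A family of distributions.** Let $p_k\ge0$, $k\in\mathbb Z$, and put $\gamma_k=2^{mk}\sqrt{p_k}$. Assume $\sum p_k\le1$ and $\sum\gamma_k^2\le1$. For $\tau\in[-1,1]^{\mathbb Z}$, generate $Y_\tau$ as follows.

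1. Draw a *label* $k$ with probability $p_k$. If no label is drawn, set $Y_\tau=0$.
2. Draw a *sign* $\zeta=\pm1$ with mean $\tau_k$.
3. Among the $l\in\{0,\dots,m\}$ with $(-1)^l=\zeta$, choose $l$ with probability $2^{1-m}\binom ml$. Set $Y_\tau=x_{k,l}=2^{k-1}(1+l/m)$.

Since $Y_\tau\le2^k$ on label $k$, we have $EY_\tau^{2m}\le1$. Also, $(Y_\tau,Y_0)\in\mathcal P(X)$ whenever
$$\sum_{k\ge i}p_k\le P(|X|\ge2^i)\quad\text{for all }i\in\mathbb Z.\tag{14}$$

Given $(k,\zeta)$, the mean of $f_t(Y_\tau)$ is a term not involving $\zeta$ plus $\zeta g_k(t)$, where
$$g_k(t)=2^{-m}\sum_{l=0}^m(-1)^l\binom mlf_t(x_{k,l}).$$
This is $2^{-m}$ times an $m$th forward difference of $x\mapsto(x-t)_+^{m-1}/(m-1)!$, with step $2^{k-1}/m$. By the classical formula for sums of uniform variables, $g_k$ is $(2^k/(4m))^m$ times the density of $2^{k-1}(1+\bar U)$, where $\bar U$ is the mean of $m$ independent uniforms on $[0,1]$.

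Thus $g_k$ is positive on $(2^{k-1},2^k)$ and zero outside its closure. For the pair $(Y_\tau,Y_0)$, with $\beta_k=(4m)^{-m}2^{mk}p_k$,
$$\theta=\sum_kp_k\tau_kg_k,\qquad\mu=\sum_k\beta_k\tau_k,\qquad d=\sum_k\beta_k|\tau_k|.\tag{15}$$
The $\beta_k$ are summable by the Cauchy–Schwarz inequality.

We take $n_1=n$ below. If instead $n_2=n$, the same arguments apply to $(Y_0,Y_{-\tau})$, which has the same $\theta$.

**Lemma 4.** *There are $c_1,C_1>0$ with the following property. Let $J$ be a finite set of labels with $p_k>0$ and $2^{mk}\le\sqrt n$, and suppose $\rho=\sum_{k\in J}\Phi(\gamma_k)\ge C_1$. Then there is a law $\Pi$ for $(\tau_k)_{k\in J}$, with almost surely nonzero coordinates, such that*
$$\int P_\tau\big(|\check d-d|\ge c_1\rho/\sqrt n\big)\,d\Pi\ge\tfrac14$$
*for every estimator $\check d$ and all values of the remaining coordinates.*

*Proof.* The laws in (F5) may be taken atomless, at the cost of halving $c_0$. To see this, replace each variable $\xi$ by $(1-\delta)\xi+\delta U$, with $U$ an independent uniform on $[-1,1]$ and $\delta$ small. The moments still match.

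For $k\in J$, put
$$L_k=\lceil4\log(e+1/\gamma_k)\rceil,\qquad\eta_k=\min\Big(1,\tfrac15\sqrt{L_k/(np_k)}\Big).$$
Under $\Pi_i$, $i=0,1$, let the $\tau_k/\eta_k$ be independent, with the laws $\pi_i$ corresponding to $L_k$. Set $\Pi=(\Pi_0+\Pi_1)/2$.

*The two mixtures are close.* It suffices to compare the laws of the labels and signs of the first sample, since the data are obtained from them by a randomization not involving $\tau$. The labels have the same law under both mixtures. Given the labels, the sign vectors belonging to different labels are independent.

Suppose label $k$ occurs $N_k$ times. The density of its signs with respect to the uniform law is $\int\prod_{l\le N_k}(1+\zeta_l\tau_k)\,d\Pi_i$. By Parseval's identity and moment matching, the squared $L^2$ distance between the two densities is at most $4\sum_{l>L_k}\binom{N_k}l\eta_k^{2l}$. Since $E\binom{N_k}l\le(np_k)^l/l!$, its expectation is at most
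$$4\sum_{l>L_k}\frac{(L_k/25)^l}{l!}\le4\sum_{l>L_k}e^{-2l}\le e^{-2L_k}.$$
The total variation distance between the mixtures is therefore at most
$$\tfrac12\sum_{k\in J}e^{-L_k}\le\tfrac12e^{-2}\sum_k\gamma_k^2<\tfrac1{10}.$$

*The values of $d$ are separated.* Let $\Delta=E_{\Pi_1}d-E_{\Pi_0}d$. By (15), $\Delta\ge c\sum_J\beta_k\eta_k/L_k$.

If $\eta_k<1$, the $k$th term is at least $c\Phi(\gamma_k)/\sqrt n$. If $\eta_k=1$, then $np_k\le L_k$, so $\Phi(\gamma_k)\le C2^{mk}/\sqrt n$. These last bounds have a bounded sum over $J$. Hence $\Delta\ge c\rho/\sqrt n$ if $C_1$ is large. On the other hand,
$$\operatorname{Var}_{\Pi_i}d\le\sum_J\beta_k^2\eta_k^2\le\frac1n\sum_J\gamma_k^2L_k\le\frac{C\rho}n.$$
For large $C_1$, Chebyshev's inequality gives $\Pi_i(|d-E_{\Pi_i}d|\ge\Delta/4)\le1/10$.

Consider the test that selects the $i$ for which $E_{\Pi_i}d$ is closer to $\check d$. Its average error is at least $9/20$, by the total variation bound. It is also at most $1/10+\int P_\tau(|\check d-d|\ge\Delta/4)\,d\Pi$. The claim follows. ∎

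**Proof of Theorem 3.** (a) We first choose $0\le\gamma_l'\le\gamma_l(X)$, $l\ge0$, with
$$\sum\gamma_l'^2\le1,\qquad\sum\Phi(\gamma_l')=\infty.$$
If $\sum\gamma_l(X)^2<\infty$, a small multiple of $\gamma_l(X)$ works, by Lemma 2 and (8). Otherwise, put $z_l=\min(1,\gamma_l(X))$ and $\Sigma_l=1+\sum_{i\le l}z_i^2$, and take a small multiple of $z_l\Sigma_l^{-2/3}$. By the Abel–Dini theorem, $\sum z_l^2\Sigma_l^{-4/3}<\infty$ and $\sum z_l^2/\Sigma_l=\infty$. This suffices, since $\Phi(a)\ge ca^{3/2}$ on $[0,1]$.

Now define
$$p_k=\sum_{l\ge\max(k,0)}2^{k-l-1}4^{-ml}\gamma_l'^2,\qquad k\in\mathbb Z.$$
This spreads the mass $4^{-ml}\gamma_l'^2$ over the labels $k\le l$. Hence (14) holds, every $p_k$ is positive, $\sum\gamma_k^2\le1$, and $\gamma_k\ge\gamma_k'/\sqrt2$ for $k\ge0$.

Choose $k_0$ with $\sum_{k<k_0}\beta_k>\sum_{k\ge k_0}\beta_k$. Set $\tau_k=1$ for $k<k_0$ and $\tau_{k_0}=-1$. By (15), any nonzero values of the other coordinates give a negligible contact set and $0<\mu<d$, that is, $0<\epsilon_0<1/2$.

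Pass to a subsequence along which the same sample is the smaller one. Thin it to sizes $n^{(i)}$ growing so fast that
$$k_i=\max\{k:2^{mk}\le\sqrt{n^{(i)}}\},\qquad J_i=\{k_{i-1}+1,\dots,k_i\}$$
satisfy $\rho_i=\sum_{J_i}\Phi(\gamma_k)\ge C_1+i$. Give the blocks $J_i$ independent laws from Lemma 4. For each $i$, the average over $\tau$ of
$$P_\tau\big(\sqrt{n^{(i)}}\,|\check d-d|\ge c_1\rho_i\big)$$
is at least $1/4$. By the reverse Fatou lemma, the upper limit of these probabilities is at least $1/4$ for some fixed $\tau$ with nonzero coordinates. This proves (7).

Given an estimator $\check\epsilon$ of $\epsilon_0$, apply this result to $\check d=\hat\mu/(1-2\check\epsilon)$. At the resulting pair, $\epsilon_0<1/2$ and $r(\hat\mu-\mu)=O_P(1)$. For any $x,x'$ there is $x''$ such that, for large $n$, the bounds $r|\check\epsilon-\epsilon_0|\le x$ and $r|\hat\mu-\mu|\le x'$ imply $r|\check d-d|\le x''$. Letting $x'\to\infty$ gives (7) for $\check\epsilon$.

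(b) By (a), we may assume $\Lambda_\Phi(X)<\infty$. Lemma 2 then gives $\sum\gamma_l(X)^2<\infty$ and $\sum\gamma_l(X)=\infty$. Repeat the construction with $\gamma_l'$ a small multiple of $\gamma_l(X)$, and with blocks such that $\sum_{J_i}\gamma_k\to\infty$. Set $\tau_k=(n^{(i)})^{-2}$ on $J_i$.

At sample size $n=n^{(i)}$, replacing the coordinates in $J_i$ by zero changes the law of the data by at most $1/n$ in total variation. It changes $d$ by $O(n^{-2})$. We may therefore make this replacement.

For $k\in J_i$, let $S_k$ be the sum of the signs with label $k$ in the first sample. Let $2^{k-1}<t<2^k$, so that $\theta(t)=0$. Given the labels and signs of that sample, the mean of $\hat\theta(t)$ is $g_k(t)S_k/n$ plus a function of the labels. Given the labels, $S_k$ is symmetric. Jensen's inequality thus gives
$$E|\hat\theta(t)|\ge g_k(t)E|S_k|/n.$$

If $np_k\ge1$, then $ES_k^2=np_k$ and $ES_k^4\le4(np_k)^2$. By Hölder's inequality, $E|S_k|\ge\sqrt{np_k}/2$. The labels with $np_k<1$ contribute at most $2$ to $\sum_{J_i}\gamma_k$. Since $E|\hat\theta|\ge|\theta|$ everywhere,
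$$\sqrt n\,(E\hat d-d)\ge c\Big(\sum_{J_i}\gamma_k-2\Big)\to\infty.$$
By (F1) and (4), $\operatorname{Var}\hat d\le C/n$. So $r(\hat d-d)\to\infty$ in probability along the subsequence. The statement for the plug-in MVR follows as in (a). ∎

**Proof of Theorem 4.** When $v>0$, let $X'=(|X|\wedge Q)/v$. Then $EX'^{2m}=1$. Since $P(|X|\ge Q)\ge1/n$, we also have $X'^m\le\sqrt n$. Multiplying both variables by $v$ multiplies $d$ by $v^m$.

*Upper bound.* Suppose first that $M(0)\le2$. Apply Lemmas 2 and 3 on $\{|t|>1\}$. On $[-1,1]$, use (9) and $E\hat a^2\le EZ_n^2\le C$. This gives
$$rE|\tilde d-d|\le C\big(1+\Lambda_\Phi(X_1)+\Lambda_\Phi(X_2)\big).\tag{16}$$

For a general pair in $\mathcal P(X)$, clip the observations to $[-Q,Q]$. On each half-line of values of $x$, $f_t(x)$ has constant sign and its modulus increases with $|x|$. By (4), clipping therefore changes $d$ by at most $2E(|X|^m-Q^m)_+/m!$. If $v=0$, estimate $d$ by zero. Otherwise, divide the clipped data by $v$. Their tails are bounded by that of $X'$, so (16) gives the upper bound.

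*Lower bound.* It suffices to obtain each of the three terms separately.

First take $X_2=0$ and compare $X_1=|X|$ with $X_1=|X|\wedge Q$. The values of $d$ differ by $E(|X|^m-Q^m)_+/m!$. The samples can be coupled to agree with probability at least $(1-1/n)^n\ge1/4$. This gives the first term.

For the other two, assume $v>0$ and work in $\mathcal P(X')$. Take $X_2=0$ and $X_1=X'\xi$, where $\xi$ is Bernoulli with conditional mean either $1/2$ or $1/2+X'^m/(4\sqrt n)$. The values of $d$ differ by $1/(4\,m!\sqrt n)$. The chi-square divergence between the samples is at most $(1+1/(4n))^n-1<1$, so their total variation distance is at most $1/2$. The risk is thus at least $c/\sqrt n$.

Finally, take $p_k=P(2^k\le X'<2^{k+1})$ for $k\ge0$ and $p_k=0$ otherwise. Then (14) holds for $X'$, and every $k\in J=\{k:p_k>0\}$ satisfies $2^{mk}\le\sqrt n$. Lemma 2 gives $\rho\ge c\Lambda_\Phi(X')$. If $\rho\ge C_1$, Lemma 4 gives risk at least $c\Lambda_\Phi(X')/\sqrt n$. If $\rho<C_1$, the preceding bound already has this order or larger. Rescaling by $v$ completes the proof. ∎

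## References

Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures Algorithms* 19, 163–193.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Baíllo, A., Cárcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* 27, 1009–1071.

del Barrio, E., González-Sanz, A., Loubes, J.-M. and Rodríguez-Vítores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47, 926–951.

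Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Cárcamo, J. (2017). Integrated empirical processes in $L^p$ with applications to estimate probability metrics. *Bernoulli* 23, 3412–3436.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 377–412.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18, 851–869.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64, 6672–6706.

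Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Leshno, M. and Levy, H. (2002). Preferred by "all" and preferred by "most" decision makers: almost stochastic dominance. *Management Sci.* 48, 1074–1085.

Linton, O., Song, K. and Whang, Y.-J. (2010). An improved bootstrap test of stochastic dominance. *J. Econometrics* 154, 186–202.

Song, X. and Sun, Z. (2025). Almost dominance: inference and application. arXiv:2312.02288.
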